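# The number and shapes of optimal-$k$ difference sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal-$k$ difference sequence of order $r$ minimizes the asymptotic variance of a difference-based variance estimator among sequences that annihilate polynomials of degree $k$. The minimizer is not unique, and its versions have been regarded as interchangeable. We show that there are exactly $2^{\lfloor (r-k)/2\rfloor}$ versions, and we describe them as $r\to\infty$ with $k/r\to\alpha<1$. We find every limiting distribution of the squared weights over the window, and the exponential growth rate of the number of versions near each. The familiar picture of one dominant weight is exceptional: for fixed $k$, almost every version is spread under a normal curve with standard deviation $r/(2\sqrt{\log r})$. The choice of version has statistical consequences. Pseudo-residuals from the standard version recover the error distribution, whereas those from almost every version look normal whatever that distribution is. For errors with positive excess kurtosis, the standard version has the worst second-order risk, and we give an explicit version with the best.

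## 1. Introduction

Differences of neighbouring observations give a simple way to estimate the noise level in nonparametric regression. We work with the model

$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $g$ is unknown and the errors are independent and identically distributed with mean zero and variance $\sigma^2>0$. A difference sequence of order $r$ is a real unit vector $d=(d_0,\dots,d_r)$ whose entries sum to zero. It defines the pseudo-residuals and the estimator

$$e_i=\sum_{j=0}^r d_jY_{i+j},\qquad \hat\sigma^2_d=\frac1{n-r}\sum_{i=1}^{n-r}e_i^2. \tag{1}$$

Hall, Kay and Titterington (1990) chose $d$ to minimize the asymptotic variance of $\hat\sigma_d^2$. Dai, Tong and Tong (2022) added the requirement that $d$ annihilate polynomials of degree $k$, and called the result the optimal-$k$ difference sequence.

These criteria determine only the autocorrelations of $d$. To obtain the weights one must factorize a polynomial, and this can be done in many ways, as Yatchew (2003) pointed out. Dai et al. (2022) keep the roots outside the unit circle and regard all other choices as equivalent. The published tables also suggest that an optimal sequence of high order consists of one large weight, a spike, and many small ones. This raises a natural question: what do the other optimal sequences look like, and does it matter which one is used?

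Selecting roots under a fixed autocorrelation is classical in signal processing. It describes the ambiguities of phase retrieval (Beinert and Plonka, 2015) and underlies the sequences of Huffman (1962), which Walk, Jung and Hassibi (2018) use as a codebook. The work closest to ours is by Ackroyd (1972), who used a stationary-phase heuristic to find root patterns that spread the energy of a Huffman sequence, and by Kateb and Lemarié-Rieusset (1997), who analysed the phases of long Daubechies filters. From this literature we borrow the idea that the derivative of the phase locates the energy. We know of no classification or enumeration of the limiting shapes, and no limit theorem for a typical choice of roots.

In this paper we obtain such results for the optimal-$k$ family, allowing $k$ to grow in proportion to $r$. We then show that the versions differ at second order as estimators of $\sigma^2$, and at first order as tools for examining the errors.

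Section 2 reviews the optimal-$k$ sequences and counts them. Section 3 describes their shapes and gives a procedure for generating a prescribed one. Section 4 treats the estimator and the pseudo-residuals. Section 5 gives a numerical illustration and Section 6 concludes. All proofs are in the Appendix.

## 2. Optimal-$k$ sequences and their versions

Let $0\le k<r$ and $D_c=\sum_{j=0}^{r-c}d_jd_{j+c}$. An optimal-$k$ sequence solves

$$\min_{d\in\mathbb R^{r+1}}\ \sum_{c=1}^rD_c^2\quad\text{subject to}\quad \sum_{j=0}^r j^pd_j=0\ \ (0\le p\le k),\qquad \sum_{j=0}^r d_j^2=1. \tag{2}$$

The minimum is denoted by $\delta_k(r)$. We call a solution with $d_0>0$ a *version*.

**Theorem 1.** *For each $0\le k<r$ there is a set $W$ of $r-k-1$ distinct nonzero points in the open unit disc, closed under conjugation and containing at most one real point, such that the versions are exactly the normalized coefficient vectors of*

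$$(1-z)^{k+1}\prod_{w\in W:\,s_w=1}(z-w)\prod_{w\in W:\,s_w=-1}(1-\bar wz),\qquad s_w=s_{\bar w}\in\{-1,1\}. \tag{3}$$

*There are exactly $2^{\lfloor (r-k)/2\rfloor}$ versions, and they share the same $D_1,\dots,D_r$.*

The set $W$ consists of the roots inside the unit circle of the self-reciprocal polynomial in Theorem 2 of Dai et al. (2022). Their rule takes every $s_w=-1$, which we call the *minimum-phase version*. Changing all the signs reverses the sequence, up to an overall sign. Versions that differ by more than a reversal therefore exist exactly when $r-k\ge4$.

## 3. Profile of an optimal-$k$ sequence

### 3.1 Definition

The *profile* of $d$ is the probability measure $\mu_d$ on $[-1,1]$ that puts mass $d_j^2$ at $2j/r-1$. In this section $r\to\infty$ and $k=k_r$ satisfies $k/r\to\alpha\in[0,1)$. Fixed $k$ falls under $\alpha=0$. Put

$$B=(2\arcsin\alpha,\ \pi),\qquad \omega(\theta)=\Big\{1-\frac{\alpha^2}{\sin^2(\theta/2)}\Big\}^{1/2}\quad(\theta\in B),$$

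and let $\Theta$ be uniform on $B$.

We call a probability measure $\mu$ *feasible* if, for $X\sim\mu$, the variable $|X|$ is stochastically no larger than $\omega(\Theta)$. Explicitly, $|X|\le\sqrt{1-\alpha^2}$ and

$$\Pr(|X|>x)\le\frac{\arccos\big(\alpha/\sqrt{1-x^2}\big)}{\arccos\alpha},\qquad 0\le x<\sqrt{1-\alpha^2}.$$

For feasible $\mu$, let $x_\mu\le\omega$ be the nondecreasing left-continuous function on $B$ for which $x_\mu(\Theta)$ has the law of $|X|$. Define

$$S(\mu)=\frac1{2\pi}\int_B\omega\,\operatorname{Ent}\Big(\frac{x_\mu}{\omega}\Big)\,d\theta,\qquad 
\operatorname{Ent}(v)=-\frac{1+v}2\log\frac{1+v}2-\frac{1-v}2\log\frac{1-v}2 .$$

When $\alpha=0$, every probability measure on $[-1,1]$ is feasible and $S(\mu)=\frac12\int \operatorname{Ent}\,d\mu$.

### 3.2 Properties and generating procedure

Let $u:[0,\pi]\to[-1,1]$ be continuous almost everywhere. List the points of $W$ with nonnegative imaginary part in order of increasing argument. Choose their signs one at a time so that the running sum of $u(\arg w)-s_w$ stays in $[-1,1]$, which is always possible. This is the usual error-feedback, or sigma–delta, rounding. We say that the resulting version is *generated by* $u$.

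**Theorem 2.**

*(a) The profile of a version generated by $u$ converges weakly to the law of $u(\Theta)\omega(\Theta)$. In particular, the minimum-phase profile converges to the law of $-\omega(\Theta)$.*

*(b) Every subsequential limit of profiles of versions is feasible. Conversely, every feasible measure is the limit of the profiles of some sequence of versions.*

*(c) Let $\mu$ be feasible, and let $\mathcal N_r(\mu,\eta)$ be the number of versions whose profile is within Lévy distance $\eta$ of $\mu$. Then*

$$\lim_{\eta\downarrow0}\liminf_{r\to\infty}\frac{\log\mathcal N_r(\mu,\eta)}r=\lim_{\eta\downarrow0}\limsup_{r\to\infty}\frac{\log\mathcal N_r(\mu,\eta)}r=S(\mu).$$

For $k=o(r)$, optimality thus places no restriction on the limiting profile. For example, about $e^{r/4}$ of the roughly $2^{r/2}$ versions spread their weight evenly over the window. For $\alpha>0$ the bias constraints confine the weight of every version to the central fraction $\sqrt{1-\alpha^2}$ of the window.

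The function $S$ is largest at the point mass at zero, which might suggest that most versions have a central spike. The next theorem shows that they do not.

**Theorem 3.**

*(a) The minimum-phase version has $d_0\to1$ if and only if $k=o(\sqrt r)$.*

*(b) Let $d$ be drawn uniformly from all versions, let $\Lambda=\log(r/\sqrt{k+1})$, and let $Z\sim N(0,1)$ be independent of $\Theta$. Then*

$$\sup_x\Big|\sum_{j\le r/2+xr/(2\sqrt\Lambda)}d_j^2-\Pr\{\omega(\Theta)Z\le x\}\Big|\to0\quad\text{in probability}.$$

*In particular, $\max_j|d_j|\to0$ in probability.*

For fixed $k$, the squared weights of a typical version follow a normal law with centre $r/2$ and standard deviation $r/(2\sqrt{\log r})$. For $\alpha>0$ the limit is a scale mixture of normal laws.

## 4. Versions of the optimal-$k$ estimator

Let $\kappa=E(\varepsilon^4)/\sigma^4-3$ be the excess kurtosis, and put

$$G(d)=\sum_{i,j=0}^r|i-j|\,d_i^2d_j^2,\qquad a_k=(2k+1)\binom{2k}k4^{-k}.$$

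The *split version* is the one with $s_w=1$ exactly when $\operatorname{Re}w<0$. For fixed $k$, Theorem 2(a) shows that it puts asymptotically half of its weight at each end of the window.

**Theorem 4.** *Assume that $E(\varepsilon^4)<\infty$.*

*(a) If $g$ is a polynomial of degree at most $k$ and $n\ge2r$, then every version satisfies*

$$\operatorname{MSE}(\hat\sigma_d^2)=\frac{\sigma^4}{n-r}\{2+\kappa+4\delta_k(r)\}-\frac{\sigma^4}{(n-r)^2}\Big\{4\sum_{c=1}^rcD_c^2+\kappa G(d)\Big\}.$$

*(b) Let $k$ be fixed, $g$ Lipschitz and $r/\sqrt n\to\rho\in(0,\infty)$. Uniformly over versions,*

$$\operatorname{MSE}(\hat\sigma_d^2)=\frac{\operatorname{var}(\varepsilon^2)}n+\frac{\sigma^4}{n^{3/2}}\Big[\frac{a_k^2}\rho+\rho\Big\{2+\kappa-\kappa\frac{G(d)}r\Big\}+o(1)\Big].$$

*(c) Always $0\le G(d)/r\le1/2$. For fixed $k$ and $r\to\infty$, the ratio tends to $1/2$ for the split version, to $0$ for the minimum-phase version, and to $0$ in probability for a uniformly random version.*

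If $\kappa=0$, all versions have the same second-order risk. If $\kappa<0$, the minimum-phase version is asymptotically best. If $\kappa>0$, it is asymptotically worst and the split version is best. In that case, after optimizing over $\rho$, the coefficients of $\sigma^4n^{-3/2}$ are

$$2a_k\sqrt{2+\kappa}\quad\text{(minimum phase)},\qquad 2a_k\sqrt{2+\kappa/2}\quad\text{(split)}. \tag{4}$$

The contrast is larger when the pseudo-residuals themselves are examined.

**Theorem 5.** *Let $k$ be fixed, $g$ Lipschitz, $r\to\infty$ and $r/n\to0$. The empirical distribution of $e_1,\dots,e_{n-r}$ converges weakly, in probability,*

*(a) to the law of $\varepsilon$ for the minimum-phase version;*

*(b) to $N(0,\sigma^2)$ for a uniformly random version chosen independently of the data.*

So a normal quantile plot of the pseudo-residuals is asymptotically straight for almost every optimal sequence, however skewed or heavy-tailed the errors are. For diagnostic use, this justifies the root selection of Dai et al. (2022).

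## 5. Numerical illustration

The first case with substantially different versions is $(r,k)=(4,0)$. Theorem 1 gives two sequences and their reversals, and both have been published as the optimal sequence of order four. The summaries in Table 1 are computed from the published weights.

**Table 1.** The versions for $(r,k)=(4,0)$, up to reversal.

| Source | $(d_0,\dots,d_4)$ | $G(d)$ | $\sum d_j^3$ | $\sum d_j^4$ |
|---|---|---|---|---|
| Dai et al. (2022) | $(0.8873,-0.3099,-0.2464,-0.1901,-0.1409)$ | 0.69 | 0.64 | 0.63 |
| Hall et al. (1990) | $(0.2708,-0.0142,0.6909,-0.4858,-0.4617)$ | 1.10 | 0.14 | 0.33 |

The last two columns are the fractions of the skewness and excess kurtosis of the errors that survive in a pseudo-residual. The first sequence is much more informative about the errors. By Theorem 4(a), the second has the smaller mean squared error under a constant mean whenever $\kappa>0$ and $n\ge8$.

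For large orders, the ratio of the split constant to the minimum-phase constant in (4) is $0.90$ for logistic errors, $0.84$ for Laplace errors and $0.79$ for $t_5$ errors. It decreases to $2^{-1/2}$ as $\kappa\to\infty$.

## 6. Conclusion

The optimal-$k$ criterion selects an exponentially large set of sequences. We have counted this set, found all its limiting profiles with their exponential frequencies, and identified the shape of a typical member. The version matters: minimum phase preserves the error distribution, while the split version minimizes the second-order risk when $\kappa>0$.

The risk comparison is among optimal-$k$ estimators of the form (1). It does not cover other constructions, such as the least squares estimator of Tong and Wang (2005). The scale in Theorem 3(b) is logarithmic, so convergence may be slow. The regime $k/r\to1$ is covered only by the exact statements.

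## Appendix

We first study the spectrum common to all versions, then locate its roots, and finally pass from the roots to the profile.

Put $K=k+1$, $m=r-K$, $y=\sin^2(\theta/2)$ and $\langle\phi\rangle=\pi^{-1}\int_0^\pi\phi\,d\theta$. Let $f(z)=\sum_jd_jz^j$, and write $|f|$ for $|f(e^{i\theta})|$. Let $\mathcal V$ be the span of $y^K,\dots,y^r$. The constraints in (2) say that $|f|^2\in\mathcal V$ and $\langle|f|^2\rangle=1$, and then $1+2\sum_{c\ge1}D_c^2=\langle|f|^4\rangle$.

Let $F$ be the orthogonal projection of the constant $1$ onto $\mathcal V$, and write

$$H=1-F=\sum_{|c|\le r}h_ce^{ic\theta}.$$

In terms of Fourier coefficients, $\mathcal V$ consists of the even sequences on $\{-r,\dots,r\}$ orthogonal to $1,c^2,\dots,c^{2k}$. Hence $h_c$ is an even polynomial in $c$ of degree at most $2k$, and

$$\sum_{|c|\le r}h_c\,p(c)=p(0)\quad\text{for every even polynomial $p$ of degree at most }2k. \tag{5}$$

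These are the weights of least squares polynomial smoothing. The positivity of $F$ in Lemma 1 is a form of the stability theorem of Greville (1966), and the method of proof is classical; compare Lorch and Szego (1966). We include the proof because we need its details.

**Lemma 1.** *Let $U(\theta)=F'(\theta)\sin(\theta/2)$, $N=r+1/2$, $b=\{K(K-1/2)\}^{1/2}$ and $Q(\theta)=N^2-b^2/\sin^2(\theta/2)$.*

*(a) $\langle F^2\rangle=\langle F\rangle=1-h_0$, $\ h_0=\langle H^2\rangle\le K/(r+1)$, and $|H|\le\sqrt{2K}$.*

*(b) $dF/dy$ is a nonzero multiple of $y^{K-1}P(1-2y)$, where $P=P_m^{(2K-1/2,\,1/2)}$ is the Jacobi polynomial. Also $U''+QU=0$ and $U(0)=U(\pi)=0$.*

*(c) $F>0$ on $(0,\pi]$. Call an interval between consecutive zeros of $U$ in $[0,\pi]$ an arch. Then $|F(\theta)-F(\pi)|$ is at most the variation of $F$ over an arch containing $\theta$.*

*(d) $U'(\pi)^2$ lies between two absolute positive multiples of $Kr(m+1)$. At points of $(0,\pi]$ where $Q>0$,*

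$$U'(\pi)^2\,Q/Q(\pi)\le QU^2+U'^2\le U'(\pi)^2 .$$

*Proof.* (a) The identities hold because $F$ is orthogonal to $H$. Take an orthonormal basis of the vectors satisfying the linear constraints in (2), and let $R$ be the sum of their functions $|f|^2$, divided by $r+1$. Then $R\in\mathcal V$ and $\langle R\rangle=1-K/(r+1)$, and Bessel's inequality gives $0\le R\le1$. Thus

$$\langle H^2\rangle\le\langle(1-R)^2\rangle\le K/(r+1).$$

Finally $|H|^2\le(2r+1)\sum h_c^2\le2K$.

(b) For a polynomial $p$ of degree less than $m$, the function $\phi=y^{K+1/2}(1-y)^{1/2}p(y)$ vanishes at $\theta=0,\pi$ and has $d\phi/d\theta\in\mathcal V$. Integrating $\int H\,d\phi=0$ by parts gives $\int_0^1(dF/dy)\,\phi\,dy=0$. So the polynomial $y^{1-K}dF/dy$, of degree at most $m$, is orthogonal to all polynomials of degree less than $m$ for the weight $y^{2K-1/2}(1-y)^{1/2}$. It is nonzero by (a), so it is a multiple of $P(1-2y)$.

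It follows that $U$ is a multiple of $\sin^{2K}(\theta/2)\cos(\theta/2)P(\cos\theta)$. The differential equation is (4.24.2) of Szegő (1975).

(c) Let $t^-<t<t^+$ be consecutive zeros of $U$, and put $v_\pm(x)=|U(t\pm x)|$. For $0<x<\min(t-t^-,t^+-t)$,

$$(v_+'v_--v_+v_-')'=-\{Q(t+x)-Q(t-x)\}\,v_+v_-<0,$$

because $Q$ is increasing. So $v_+/v_-$ decreases from its initial value $1$. This gives $v_+<v_-$ and $t^+-t\le t-t^-$.

Since $1/\sin(\theta/2)$ decreases, the increments of $F$ over successive arches alternate in sign and strictly decrease in size. Therefore $F(\pi)$ lies between the values of $F$ at the ends of any arch. As $F(0)=0$, the function $F$ has a constant strict sign on $(0,\pi]$, which is positive by (a).

(d) Let $\Pi_j$ be the monic orthogonal polynomials for counting measure on $\{-r,\dots,r\}$, that is, the discrete Chebyshev polynomials. They satisfy

$$\Pi_{j+1}(c)=c\,\Pi_j(c)-\frac{j^2\{(2r+1)^2-j^2\}}{4(4j^2-1)}\Pi_{j-1}(c).$$

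Orthogonality gives $\sum h_c\Pi_{2K}(c)=0$. Applying (5) to $c^{2K}-\Pi_{2K}(c)$ then gives $\sum h_cc^{2K}=-\Pi_{2K}(0)$. Hence $F\sim A\theta^{2K}$ at zero, where

$$A=\frac{|\Pi_{2K}(0)|}{(2K)!}=\frac{\{(2K-1)!!\}^2}{(2K)!\,(4K-1)!!}\,\frac{(r+K)!}{m!}.$$

This fixes the constant in (b). Since $P(1)=\binom{m+2K-1/2}m$ and $|P(-1)|=\binom{m+1/2}m$,

$$|U'(\pi)|=\frac{K4^KA}2\,\frac{|P(-1)|}{P(1)}=\frac K{4^K}\binom{2K}K\frac{(r+K)!}{\Gamma(r+K+\frac12)}\,\frac{\Gamma(m+\frac32)}{m!}.$$

Stirling's formula gives the stated order. The two inequalities follow from $(QU^2+U'^2)'=Q'U^2\ge0$ and $(U^2+U'^2/Q)'=-Q'U'^2/Q^2\le0$. ∎

### Proof of Theorem 1

If $d$ satisfies the constraints, then

$$1=\langle|f|^2F\rangle\le\langle|f|^4\rangle^{1/2}\langle F^2\rangle^{1/2},$$

with equality exactly when

$$|f|^2=F/\langle F\rangle. \tag{6}$$

Regard $F$ as a polynomial in $y$. By Lemma 1(b), it has degree $r$ and a zero of order exactly $K$ at $0$, and all its critical points lie in $[0,1)$. By Lemma 1(c), its other $m$ roots avoid $[0,1]$, so they are simple. By Rolle's theorem none is negative and at most one exceeds $1$.

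Each of these roots equals $(2-w-w^{-1})/4$ for a unique $w$ with $0<|w|<1$. Let $W$ be the set of these $w$. A real member of $W$ is negative. On the unit circle,

$$F\propto|1-z|^{2K}\prod_{w\in W}|z-w|^2 .$$

So each polynomial (3), once normalized, satisfies (6) and has a positive constant term. In particular the lower bound is attained, and

$$\delta_k(r)=h_0/\{2(1-h_0)\}. \tag{7}$$

Conversely, (6) determines $f(z)f(1/z)$. It forces $f$ to have a $K$-fold root at $1$ and exactly one of the roots $w$ and $1/w$ for each $w\in W$. Real coefficients force $s_w=s_{\bar w}$. The number of conjugation classes in $W$ is $\lceil m/2\rceil=\lfloor(r-k)/2\rfloor$. ∎

### Two lemmas on the roots

From now on $r\to\infty$ and $k/r\to\alpha<1$. The positive constants $c$ and $C$ may change from line to line. Put $\ell=\log r$, so that $\ell/2\le\Lambda\le\ell$. Let $\vartheta=2\arcsin(b/N)$ be the zero of $Q$, which tends to $2\arcsin\alpha$.

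Let $t_1<\dots<t_J$ be the local minima of $F$ in $[\vartheta+1/\ell,\ \pi-1/\ell]$, and put $\Omega_j=Q(t_j)^{1/2}$. We drop fewer than $M=\lfloor\sqrt\ell\rfloor$ of the last minima so that $M$ divides $J$.

**Lemma 2.**

*(a) $F/\langle F\rangle\to\pi1_B/|B|$ in $L^1(0,\pi)$.*

*(b) Uniformly in $j$, $\ t_{j+1}-t_j=\{2\pi+O(r^{-1/2})\}/\Omega_j$. Also $2J=m+O(r/\ell)$.*

*(c) $W$ contains points $w_j=e^{i\zeta_j}$, with $0<\operatorname{Re}\zeta_1<\dots<\operatorname{Re}\zeta_J<\pi$, such that uniformly in $j$*

$$\zeta_j=t_j+\{i\Lambda+O(\log\ell)\}/\Omega_j .$$

*Proof.* Write $x\approx x'$ when $\ell^{-C}\le x/x'\le\ell^C$. On $I=[\vartheta+1/\ell,\pi]$ we have $cr^2/\ell\le Q\le N^2$ and $\sin(\theta/2)\approx1$. Within complex distance $1/(2\ell)$ of $I$ we have $|Q'|\le Cr^2\ell^3$.

Let $t\in I$ be a zero of $U$, and put $\Omega=Q(t)^{1/2}$. Lemma 1(d) gives $|U'(t)|\approx r\sqrt K$. For complex $|x|\le3\ell$, the function $v(x)=\Omega\,U(t+x/\Omega)/U'(t)$ satisfies

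$$v(x)=\sin x-\int_0^x\sin(x-x')\Big\{\frac{Q(t+x'/\Omega)}{Q(t)}-1\Big\}v(x')\,dx' .$$

The expression in braces is $O(\ell^C/r)$. Integrating along the segment and taking the supremum of $|v(x)|e^{-|\operatorname{Im}x|}$, we get

$$v(x)=\sin x+O(\ell^Cr^{-1}e^{|\operatorname{Im}x|}).$$

One more integration yields

$$F(t+x/\Omega)=F(t)+A_t\big\{1-\cos x+O(r^{-1/2}e^{|\operatorname{Im}x|})\big\}, \tag{8}$$

where $A_t=U'(t)/\{\Omega^2\sin(t/2)\}$ and $|A_t|\approx\sqrt K/r$.

(b) By Rouché's theorem, the zeros of $v$ in $|x|\le7$ lie within $O(r^{-1/2})$ of $0,\pm\pi,\pm2\pi$, one near each, and they are real by symmetry. Starting from $t=\pi$ and moving left gives the spacing throughout $I$. Consequently

$$2\pi J=\int_\vartheta^\pi\sqrt Q\,d\theta+O(r/\ell).$$

The integral equals $\pi(N-b)=\pi m+O(1)$.

(a) By (8) and Lemma 1(c), $F-F(\pi)\to0$ uniformly on $I$. Since $\langle F\rangle\le1$, the value $F(\pi)$ is bounded.

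If $\alpha>0$, fix $0<\theta'<\theta''<2\arcsin\alpha$. The function $U$ is positive and increasing near $0$, so it stays positive, increasing and convex while $Q<0$. As $-Q\ge c^2r^2$ on $(0,\theta'']$,

$$U(\theta'')\ge U(\theta')\cosh\{cr(\theta''-\theta')\}.$$

Bernstein's inequality gives $|U|\le r\sqrt{2K}$, so $U(\theta')\to0$. By convexity, $F(\theta')\le\pi U(\theta')\to0$.

Thus $F-F(\pi)1_B\to0$ almost everywhere, and also in $L^1$ because $\langle F^2\rangle\le1$. Since $\langle F\rangle\ge1-\alpha+o(1)$, the value $F(\pi)$ is bounded away from zero, and (a) follows.

(c) At $t=t_j$ we have $A_t>0$ and

$$\lambda:=\log\{2F(t)/A_t\}=\Lambda+O(\log\ell).$$

For $x=i\lambda+\xi$ with $|\xi|\le1$, equation (8) becomes $F(t+x/\Omega)/F(t)=1-e^{-i\xi}+o(1)$. Rouché's theorem gives a zero with $|\xi|<1$. Its real part is within $1/\Omega_j$ of $t_j$, so these zeros are ordered as stated. ∎

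We call the points of $W$ other than the $w_j$ and $\bar w_j$ *exceptional*. There are $O(r/\ell)$ of them. Define

$$P_w(\theta)=\frac{1-|w|^2}{|e^{i\theta}-w|^2},\qquad p_j=\frac{P_{w_j}+P_{\bar w_j}}r,\qquad T=\sum_{j=1}^Jp_j .$$

Then $\int_0^\pi p_j\,d\theta=2\pi/r$. Write $s_j=s_{w_j}$, and let $\hat\mu_d$ be the characteristic function of $\mu_d$.

**Lemma 3.**

*(a) Uniformly in $\theta$ and $j$, we have $p_j=O(1/\ell)$ and $p_j(\theta+x/r)=p_j(\theta)e^{O(|x|/\ell)}$. Also $p_{j'}=\{1+o(1)\}p_j$ uniformly for $|j-j'|\le M$.*

*(b) For fixed $\theta\in B$ and $\eta>0$,*

$$T(\theta)\to\omega(\theta),\qquad \Lambda\sum_jp_j(\theta)^2\to\omega(\theta)^2,\qquad \sum_{j:\,|t_j-\theta|>\eta}p_j(\theta)\to0 .$$

*Moreover $T\to\omega1_B$ in $L^1(0,\pi)$.*

*(c) Let $\nu=O(\sqrt\ell)$ and $q_j(\theta)=\frac12\int_{-\nu}^\nu p_j(\theta+x/r)\,dx$. Then $q_j=\{1+o(1)\}\nu p_j$ and, uniformly over versions,*

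$$\hat\mu_d(\nu)=\frac1{|B|}\int_B\exp\Big\{i\sum_js_jq_j(\theta)\Big\}\,d\theta+o(1).$$

*Proof.* Put $\gamma_j=\operatorname{Im}\zeta_j$. By Lemma 2, $c\ell/r\le\gamma_j\le C\ell^{3/2}/r$ and $1-|w_j|\sim\gamma_j$.

(a) Both $P_w$ and $|(\log P_w)'|$ are at most $2/(1-|w|)$, which gives the first two claims. For $|j-j'|\le M$, Lemma 2 and the bound on $Q'$ give

$$|w_j-w_{j'}|=O(\sqrt\ell/\Omega_j)=o(1-|w_j|),$$

which gives the third.

(b) We have $P_{w_j}(\theta)=\sinh\gamma_j/\{\cosh\gamma_j-\cos(\theta-\operatorname{Re}\zeta_j)\}$. The terms $P_{\bar w_j}(\theta)/r$, and the terms $P_{w_j}(\theta)/r$ with $|t_j-\theta|>r^{-1/4}$, are each $O(\ell^{3/2}r^{-3/2})$. There are at most $r$ of them, so they are negligible. This proves the third limit.

For the remaining indices, $\Omega_j\sim r\omega(\theta)$. If $t_{j_0}$ is the minimum nearest to $\theta$, Lemma 2 gives, uniformly,

$$\frac{P_{w_j}(\theta)}r=\{1+o(1)\}\frac{2\Lambda\,\omega(\theta)}{\Lambda^2+4\pi^2(j-j_0)^2}.$$

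The first two limits follow by Riemann sums, because $2/(1+4\pi^2x^2)$ and its square both have integral $1$. Finally,

$$\int_0^\pi T=2\pi J/r\to\pi(1-\alpha)=\int_B\omega,$$

so Scheffé's argument gives convergence in $L^1$.

(c) The first claim follows from (a). Put $\psi(\theta)=e^{-ir\theta/2}f(e^{i\theta})$. Parseval's identity and $\psi(-\theta)=\overline{\psi(\theta)}$ give

$$\hat\mu_d(\nu)=\big\langle\psi(\theta+\nu/r)\,\overline{\psi(\theta-\nu/r)}\big\rangle .$$

The modulus of the integrand does not depend on the version. It tends to $\pi1_B/|B|$ in $L^1$, by (6), Lemma 2(a) and the continuity of translation in $L^2$.

On $0<\theta<2\pi$, the arguments of $1-z$, $z-w$ and $1-\bar wz$ have derivatives $\frac12$, $\frac12+\frac12P_w$ and $\frac12-\frac12P_w$. By (3),

$$(\arg\psi)'=\tfrac12\sum_{w\in W}s_wP_w .$$

So for $\theta>|\nu|/r$, the argument of the integrand is $\sum_js_jq_j(\theta)$ plus a contribution from the exceptional roots. Each $P_w$ integrates to $2\pi$ over the circle, so that contribution has $L^1$ norm $O(|\nu|/\ell)=o(1)$. ∎

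### Proof of Theorem 2

Divide $\{1,\dots,J\}$ into blocks of $M$ consecutive indices. For $a\in[-1,1]^J$, let $\bar a_j$ be the average of $a$ over the block containing $j$, and put $\tau_a=\sum_ja_jp_j$. By Lemma 3(a), $|\tau_a-\tau_{\bar a}|\le o(1)\,T$ uniformly in $a$. Hence, for fixed $\nu$ and uniformly over versions, Lemma 3 gives

$$\hat\mu_d(\nu)=E\exp\{i\nu\,\tau_{\bar s}(\Theta)\}+o(1). \tag{9}$$

(a) Put $u_j=u(\arg w_j)$. By Lemma 3(b), $\tau_u\to u\omega$ at every continuity point of $u$ in $B$. Suppose that

$$\sum_j|\bar s_j-\bar u_j|=o(r). \tag{10}$$

Then $\tau_{\bar s}-\tau_{\bar u}\to0$ in $L^1$. By (9), the profile converges to the law of $u(\Theta)\omega(\Theta)$.

For a generated version, the sum of $u(\arg w)-s_w$ over any run of the list is at most $2$ in absolute value. The blocks span disjoint runs, whose other members are exceptional. So the sum in (10) is at most $2J/M+O(r/\ell)=o(r)$. The minimum-phase version is generated by $u=-1$.

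(b) Suppose that $\mu_d\to\mu$ along a subsequence. We have $|\tau_{\bar s}|\le T$, and $T\to\omega$ in $L^1(B)$. So along a further subsequence $(\tau_{\bar s}(\Theta),T(\Theta))$ converges in law to a pair $(X,V)$ with $|X|\le V$ and $V\sim\omega(\Theta)$. By (9), $X\sim\mu$, so $\mu$ is feasible.

Conversely, let $\mu$ be feasible, and couple $X\sim\mu$ with $\Theta$ so that $|X|=x_\mu(\Theta)$. Cut $B$ into $L$ equal intervals. In each, set $u=x_\mu/\omega$ on an initial part and $u=-x_\mu/\omega$ on the rest. The relative length of the initial part is the conditional probability of $X\ge0$ given that $\Theta$ lies in the interval. Set $u=0$ outside $B$.

This $u$ is continuous almost everywhere. The oscillations of $x_\mu$ over the intervals sum to at most $1$, so the law of $u(\Theta)\omega(\Theta)$ is within Wasserstein distance $1/L$ of $\mu$. Now apply (a), letting $L\to\infty$ slowly with $r$.

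(c) By the standard entropy bounds for binomial coefficients, the number of sign vectors $(s_j)$ with a given attainable $\bar s$ lies between

$$(M+1)^{-J/M}\exp\sum_j\operatorname{Ent}(\bar s_j)\qquad\text{and}\qquad\exp\sum_j\operatorname{Ent}(\bar s_j). \tag{11}$$

Note that $(M+1)^{J/M}=e^{o(r)}$.

*Lower bound.* Take $u$ as in (b), with $L$ so large that the law of $u(\Theta)\omega(\Theta)$ is within $\eta/2$ of $\mu$. Consider all versions with $\lfloor M(1+\bar u_j)/2\rfloor$ plus signs in the block of each $j$. They satisfy (10) uniformly, so for large $r$ they are all counted by $\mathcal N_r(\mu,\eta)$. Uniform continuity and concavity of $\operatorname{Ent}$ give

$$\frac1r\sum_j\operatorname{Ent}(\bar s_j)\ge\frac1r\sum_j\operatorname{Ent}(u_j)-o(1)=\frac1{2\pi}\int_0^\pi\sum_jp_j\operatorname{Ent}(u_j)\,d\theta-o(1).$$

By Lemma 3(b) and Fatou's lemma, the lower limit is at least $(2\pi)^{-1}\int_B\omega\operatorname{Ent}(u)=S(\mu)$. Now use (11).

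*Upper bound.* Suppose that $\mu_d\to\mu$ along a subsequence, and pass to $(X,V)$ as in (b). Jensen's inequality gives

$$\sum_jp_j\operatorname{Ent}(\bar s_j)\le T\operatorname{Ent}(\tau_{\bar s}/T).$$

Integrating, and using $T\to\omega1_B$ in $L^1$, we obtain

$$\limsup\frac1r\sum_j\operatorname{Ent}(\bar s_j)\le\frac{|B|}{2\pi}E\{V\operatorname{Ent}(X/V)\}.$$

Since $\operatorname{Ent}''(a)=-1/(1-a^2)$,

$$V\operatorname{Ent}(X/V)=V\log2-\int_0^1(|X|-aV)_+\frac{da}{1-a^2}.$$

For fixed marginals, the expectation of a convex function of a difference is smallest under the comonotone coupling (Cambanis, Simons and Stout, 1976). That coupling of $|X|$ and $V$ is $(x_\mu(\Theta),\omega(\Theta))$, so the upper limit is at most $S(\mu)$.

It follows by contradiction that, given $\eta'>0$, for small $\eta$ and large $r$ every version counted by $\mathcal N_r(\mu,\eta)$ has

$$\sum_j\operatorname{Ent}(\bar s_j)\le r\{S(\mu)+\eta'\}.$$

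There are $e^{o(r)}$ possibilities for $\bar s$ and for the exceptional signs. The upper bound in (11) completes the proof. ∎

### Proof of Theorem 3

(a) *Necessity.* For $k\ge1$ put $L=2\lfloor k/2\rfloor+1\ge k$, and define $p$ by

$$p(r\sin^2\phi)=\Big\{\frac{\sin L\phi}{L\sin\phi}\Big\}^2.$$

This is a polynomial of degree $L-1\le k$ with $p(0)=1$, and $0\le p(j)\le r/(k^2j)$ for $1\le j\le r$. Since $\sum_jd_jp(j)=0$, the Cauchy–Schwarz inequality gives

$$d_0^2\le2(1-d_0^2)\,r^2/k^4 .$$

So $d_0\to1$ forces $k^2/r\to0$.

*Sufficiency.* Let $K=o(\sqrt r)$, and put $\theta_*=C_0K/r$ with $C_0$ a large constant. On $[\theta_*/2,\pi]$ we have $Q\ge r^2/2$. There $|U|\le C\sqrt K$ by Lemma 1(d), and every subinterval of length $5/r$ contains a zero of $U$ by Sturm comparison. Lemma 1(c) then gives

$$|F(\theta)-F(\pi)|\le C\sqrt K/(r\theta)\qquad(\theta_*\le\theta\le\pi),$$

with $C$ independent of $C_0$. As $\langle H^2\rangle\to0$, we get $F(\pi)\to1$. Hence $F\ge1/2$ on $[\theta_*,\pi]$ for large $C_0$ and $r$. On this interval $\log|f|^2\ge\log F\ge-2|H|$, and the integral of $|H|$ tends to zero.

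It remains to treat $[0,\theta_*]$. For $|a|\le1$ and $0<x<1$ we have $|1-xa|^2\ge x|1-a|^2$. Applying this to each factor of the minimum-phase polynomial at $z_*=(1-\theta_*)e^{i\theta_*}$ gives

$$|f(z_*)|\ge(1-\theta_*)^{r/2}|f(e^{i\theta_*})|\ge e^{-CK}.$$

Now $\log|f(z_*)|=(2\pi)^{-1}\int_{-\pi}^\pi P_{z_*}\log|f|$. Here $\log|f|\le CK$ everywhere by Lemma 1(a), and $P_{z_*}\ge c/\theta_*$ on $[0,\theta_*]$. So the negative part of $\log|f|$ has integral $O(K\theta_*)=O(K^2/r)=o(1)$ over $[0,\theta_*]$. Jensen's formula yields $0\ge\log d_0=\langle\log|f|\rangle\ge-o(1)$.

(b) By Theorem 1, the $s_j$ are independent fair signs. Fix $x$ and take $\nu=x\sqrt\Lambda$ in Lemma 3(c). For distinct $\theta,\theta'\in B$, Lemma 3 gives

$$\max_j|q_j(\theta)|\to0,\qquad\sum_jq_j(\theta)^2\to x^2\omega(\theta)^2,\qquad\sum_jq_j(\theta)q_j(\theta')\to0 .$$

The last limit holds because $\nu^2p_j=O(1)$ and each $t_j$ is at distance at least $|\theta-\theta'|/2$ from one of the two points. Therefore

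$$\prod_j\cos q_j(\theta)\to e^{-x^2\omega(\theta)^2/2},\qquad\prod_j\cos\{q_j(\theta)-q_j(\theta')\}\to e^{-x^2\{\omega(\theta)^2+\omega(\theta')^2\}/2}.$$

By dominated convergence, the main term in Lemma 3(c) has mean tending to $Ee^{-x^2\omega(\Theta)^2/2}$ and variance tending to zero. Thus, for every $x$,

$$\hat\mu_d(x\sqrt\Lambda)\to Ee^{ix\omega(\Theta)Z}\quad\text{in probability}.$$

This implies weak convergence in probability of the rescaled profiles. The limit has no atoms, so the distribution functions converge uniformly and their largest jump, $\max_jd_j^2$, tends to zero. ∎

### Proof of Theorem 4

(a) Here $e_i=\sum_jd_j\varepsilon_{i+j}$, so the estimator is unbiased. For $0\le c\le r$,

$$\operatorname{cov}(e_i^2,e_{i+c}^2)=\sigma^4\Big(2D_c^2+\kappa\sum_jd_j^2d_{j+c}^2\Big),$$

and the covariance vanishes at larger lags. Summing over $|c|\le r$ with weights $(n-r-|c|)/(n-r)^2$ gives the formula.

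(b) Write $h_c=r^{-1}\varphi_r(c/r)$. Equation (5) is a linear system for the coefficients of $\varphi_r$, whose matrix converges to the Gram matrix of $1,x^2,\dots,x^{2k}$ on $[-1,1]$. So $\varphi_r$ converges to the reproducing kernel at $0$ of their span. With $\mathcal L_j$ the Legendre polynomials, the Christoffel–Darboux formula gives

$$rh_0\to\sum_{j=0}^{2k}(j+\tfrac12)\mathcal L_j(0)^2=\tfrac12(2k+1)^2\mathcal L_{2k}(0)^2=a_k^2/2 .$$

By (7), $4r\delta_k(r)\to a_k^2$. Also $\sum_ccD_c^2\le r\delta_k(r)=O(1)$. Together with (a), this proves the expansion for $g=0$.

For general $g$, let $\tilde D$ be the matrix with $e=\tilde DY$, and put $\beta=E(e)$. Lemma 1(a) and (6) give $\|\tilde D\|\le\max|f|=O(1)$. By Bernstein's inequality, $f(z)/(1-z)=O(r)$ on the unit circle. The vector $\beta$ is obtained by applying this filter to the first differences of $g$, whose Euclidean norm is $O(n^{-1/2})$. Hence, for fixed $k$ and uniformly over versions,

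$$\|\beta\|=O(r/\sqrt n). \tag{12}$$

Now

$$(n-r)\hat\sigma_d^2=\|\tilde D\varepsilon\|^2+2\beta^\top\tilde D\varepsilon+\|\beta\|^2 .$$

The last term and the variance of the middle term are $O(1)$. The covariance of the first two terms is $2E(\varepsilon^3)\,\beta^\top\tilde Dv$, where $v$ is the diagonal of $\tilde D^\top\tilde D$. The entries of $v$ lie in $[0,1]$, and all but at most $2r$ equal $1$. Since $\tilde D$ annihilates constants, this covariance is $O(\sqrt r)$. The mean function therefore changes the mean squared error by $O(n^{-7/4})$.

(c) With $c_j=d_0^2+\dots+d_j^2$, we have $G(d)=2\sum_{j<r}c_j(1-c_j)\le r/2$. Also

$$\frac{G(d)}r=\frac12\iint|x-x'|\,\mu_d(dx)\,\mu_d(dx'),$$

which is continuous under weak convergence.

The split version is generated by $u=-1$ on $[0,\pi/2]$ and $u=1$ on $(\pi/2,\pi]$, so its profile tends to equal masses at $\pm1$. The minimum-phase and random profiles tend to point masses, by Theorems 2(a) and 3(b). ∎

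### Proof of Theorem 5

Let $\phi$ be bounded and Lipschitz. The bound (12) did not use the rate of $r$. So replacing $e_i$ by $\sum_jd_j\varepsilon_{i+j}$ changes the average of $\phi(e_i)$ by $O(\|\beta\|/\sqrt n)=O(r/n)$.

Given $d$, the new sequence is stationary and $r$-dependent. Its average therefore has variance $O(r/n)$ and mean $E\phi(\sum_jd_j\varepsilon_{1+j})$.

For the minimum-phase version, Theorem 3(a) gives

$$E\Big(\sum_jd_j\varepsilon_{1+j}-\varepsilon_1\Big)^2=2\sigma^2(1-d_0)\to0,$$

so the mean tends to $E\phi(\varepsilon_1)$. For a random version, $\max_j|d_j|\to0$ in probability by Theorem 3(b). The Lindeberg–Feller theorem then shows that the conditional mean tends in probability to $E\phi(\sigma Z)$. ∎
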